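\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb}
\usepackage[parfill]{parskip}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Eliciting R2 utilities from small menus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An R2 utility scores a set of objective vectors by the expected maximum of a random scalarisation function. It is used to compare large approximations of a Pareto front, but a decision maker can only assess a few vectors at once. In this paper, we ask how much the values of an R2 utility on menus of at most $k$ vectors reveal about its values on all other sets. For $M$ objectives and monotone Lipschitz scalarisation functions, we show that the worst-case error is of order $k^{-2/(M-1)}$, whereas submodularity alone gives $k^{-1/(M-1)}$. Our main result is that concavity of the scalarisation functions squares the rate a second time, to $k^{-4/(M-1)}$. All three rates are sharp up to constants. We then determine the minimax regret of selecting $P$ vectors from such information. In general, menus improve on the rate achievable without any elicitation only when $k$ exceeds $\sqrt{P}$. Under concavity, this threshold falls to $P^{1/4}$.
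\end{abstract}

\section{Introduction}
When a decision has several competing objectives, an optimiser usually returns a set of candidates and leaves the final choice to a person. How good this set is depends on that person's preferences, which have to be learnt by asking questions. There is a mismatch of scale here. The set may contain hundreds of vectors, whilst a question that a person can answer involves only a handful.

Tu, Kantas, Lee and Shafei \cite{tu} proposed the R2 utilities as a general language for preferences over sets, building on Hansen and Jaszkiewicz \cite{hansen}. They showed that these utilities are monotone and submodular, and they suggested learning them from the user as a topic for further research. The preference learning methods that they point to \cite{chu,lin,zintgraf} fit a single scalarisation function, for which assessments of single vectors determine the utility of every set. A general R2 utility is a mixture, and two mixtures can agree on all small sets and still disagree on large ones. This raises a question that comes before the choice of any learning algorithm: \emph{how large must the assessed sets be in order to determine an R2 utility, or to optimise it?}

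We answer this question with matching upper and lower bounds. For an unstructured collection of $P$ items, it is known that subsets of size about $\sqrt P$ are necessary and sufficient to approximate the probability of a union \cite{linial} or the choices made by a random utility model \cite{chierichetti}. We build on these results, and show that the geometry of the objective space changes the answer. Most scalarisation functions in common use are concave. For mixtures of such functions, menus of size $k$ are as informative, in the worst case, as menus of size $k^2$ for a general R2 utility and menus of size $k^4$ for a submodular utility.

\subsection{Structure of the paper}
In Section~\ref{sec:prelim}, we define the classes of utilities and recall two existing tools. In Section~\ref{sec:ident}, we present the sharp identification rates, study inexact assessments and discuss related work. In Section~\ref{sec:opt}, we determine the minimax regret of the utility optimisation problem. Section~\ref{sec:future} contains a summary and some open problems. The proofs are given in Appendix~\ref{app}.

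\section{Preliminaries}
\label{sec:prelim}
We maximise $M\geq2$ objectives and write $d=M-1$. Feasible objective vectors are normalised to lie in $[0,1]^M$. We write $y\succeq y'$ if $y-y'\in\R^M_{\geq0}$, and we denote the vector of ones by $\one$ and the Euclidean norm by $|\cdot|$. Every $y\in\R^M$ can be written as
\[
y=\pi(y)+\bar y\,\one,
\]
where $\bar y$ is the mean of its coordinates and $\pi$ is the orthogonal projection onto the $d$-dimensional space $H=\one^\perp$. Utilities are defined on non-empty finite sets. The letters $c$ and $C$ denote positive constants which depend only on $M$ and may change from line to line. We write $\asymp$ for equality up to such constants.

\subsection{Utilities and menus}

\begin{definition}[Scalarisation classes]
The class $\mathcal S_1$ consists of the functions $s:\R^M\to\R$ that are monotonically increasing, are $1$-Lipschitz in the maximum norm, and satisfy $|s(0)|\leq1$. The class $\mathcal S_2$ consists of the members of $\mathcal S_1$ that are quasi-concave, meaning that every set $\{s\geq t\}$ is convex.
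\end{definition}

\begin{definition}[R2 utilities]
For $a\in\{1,2\}$, the class $\mathcal U_a$ consists of the utilities
\[
U(Y)=\E\Bigl[\max_{y\in Y}s(y)\Bigr],
\]
where $s$ is a random element of $\mathcal S_a$. Its law may be any Borel probability measure for the topology of locally uniform convergence.
\end{definition}

The linear, Chebyshev and augmented Chebyshev scalarisation functions \cite{tu} are monotone, Lipschitz and concave. After normalisation, any mixture of them with bounded parameters therefore belongs to $\mathcal U_2$.

\paragraph{Menus.} A \emph{$k$-menu} is a non-empty set of at most $k$ vectors in $\R^M$. These vectors may be hypothetical, that is, they need not be feasible. We suppose that elicitation reveals $U(A)$ for every $k$-menu $A$. No limit is placed on the number of questions, so any remaining uncertainty is due to their size.

\begin{definition}[Identification error]
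For $1\leq P\leq\infty$, let $D_a(k,P)$ be the supremum of $|U(Y)-U'(Y)|$ over all $U,U'\in\mathcal U_a$ that agree on every $k$-menu and all finite $Y\subset[0,1]^M$ with $|Y|\leq P$.
\end{definition}

The best prediction of $U(Y)$ from the menus has worst-case error $D_a(k,P)/2$. Clearly $D_a(k,P)=0$ when $k\geq P$.

\subsection{Two existing tools}
The first tool is a version of the standard grid construction of approximate Pareto sets \cite{papadimitriou}. We include a proof in Appendix~\ref{app:thin}.

\begin{lemma}[Thinning]
\label{lem:thin}
For every finite $Y\subset[0,1]^M$ and integer $N\geq1$, there is a subset $Y'\subseteq Y$ with $|Y'|\leq N$ such that each $y\in Y$ has some $y'\in Y'$ with $y'\succeq y-2MN^{-1/d}\one$.
\end{lemma}

The second tool concerns the function $\mathrm{OR}(\omega)=\max_i\omega_i$ on $\{0,1\}^n$. Let $E(n,k)$ be its least uniform approximation error by real polynomials of degree at most $k$. The following result extends a theorem of Nisan and Szegedy \cite{nisan}.

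\begin{theorem}[Approximate degree \cite{buhrman,dewolf}]
For $n\geq2$ and $2^{-n}\leq\epsilon\leq1/3$, the least $k$ with $E(n,k)\leq\epsilon$ is within absolute constant factors of $\sqrt{n\log(1/\epsilon)}$.
\end{theorem}

Since $E(n,k)\leq1/2$ and $E(n,n)=0$, it follows that there are absolute constants $c_0\in(0,1)$ and $C_0>0$ such that, for $n\geq2$,
\begin{align}
E(n,k)&\leq C_0e^{-c_0k^2/n} &&\text{for all }k\geq0,\label{eq:orupper}\\
E(n,k)&\geq c_0e^{-C_0k^2/n} &&\text{for }1\leq k\leq c_0n.\label{eq:orlower}
\end{align}

\section{Identification from menus}
\label{sec:ident}
We begin with what can be deduced from the familiar properties of R2 utilities. Let $\mathcal U_0$ be the class of submodular utilities with the following property: if $g\geq0$ and every $y\in A$ has some $y'\in B$ with $y'\succeq y-g\one$, then $U(A)\leq U(B)+g$. These utilities are monotone and weakly Pareto compliant, and $\mathcal U_2\subset\mathcal U_1\subset\mathcal U_0$. Define $D_0$ as above.

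\begin{proposition}[Submodular baseline]
\label{prop:base}
We have $D_0(k,\infty)\asymp k^{-1/d}$ for all $k\geq1$.
\end{proposition}

For this class, nothing improves on the rate obtained by thinning $Y$ to $k$ vectors and asking about those. Our main result shows that R2 utilities can be extrapolated much further. We prove the two results in Appendices~\ref{app:base} and~\ref{app:ident}.

\begin{theorem}[Identification rates]
\label{thm:ident}
For $a\in\{1,2\}$ and $1\leq k<P\leq\infty$,
\[
c\,k^{-2a/d}\,e^{-Ck^2/P}\;\leq\;D_a(k,P)\;\leq\;C\,k^{-2a/d}\,e^{-ck^2/P}.
\]
In particular, $D_1(k,\infty)\asymp k^{-2/(M-1)}$ and $D_2(k,\infty)\asymp k^{-4/(M-1)}$.
\end{theorem}

\paragraph{Why concavity helps.} The exponent $4/d$ does not come from better thinning. The Chebyshev functions are concave, but they have corners, so thinning a flat front to $N$ vectors still loses utility of order $N^{-1/d}$. Instead of discretising $Y$, we discretise the unknown convex set $K=\{s\geq t\}$. Its boundary can be approximated to accuracy $g$ by about $g^{-d/2}$ simplices, whose vertices solve convex minimisation problems. These vertices depend on $s$, so we cannot put them on a menu. However, the minimum of a convex sequence is recognised by three consecutive terms. Applying this observation one coordinate at a time, we show that $k$-menus determine the exact joint distribution of any $\lfloor ck\rfloor$ of the simplices. A polynomial of degree about $g^{-d/4}$ then detects whether some simplex reaches $Y$. Combining all scales $g$ in one polynomial avoids logarithmic losses.

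\begin{remark}[Richer feedback]
\label{rem:feedback}
In the lower bound, the vector $(s(y_1),\dots,s(y_k))$ has the same law under both utilities, for every $y_1,\dots,y_k$. Collecting choices, rankings or individual scores on $k$-menus therefore cannot improve the rates. For $a=2$, the lower bound uses concave functions, so the rates for concave and quasi-concave mixtures coincide. The upper bound uses only menus in $[-1,1]^M$.
\end{remark}

\subsection{Inexact assessments}
Extrapolation amplifies errors, so it is natural to ask what precision it needs. Let $D_1^\eta(k)$ be defined like $D_1(k,\infty)$, except that we only require $|U(A)-U'(A)|\leq\eta$ on $k$-menus. The following result is proved in Appendix~\ref{app:noise}.

\begin{theorem}[Size and precision]
\label{thm:noise}
For $k\geq1$ and $0<\eta\leq(2k)^{-4}$,
\[
D_1^\eta(k)\asymp\bigl(k\min\{k,\log(1/\eta)\}\bigr)^{-1/d}.
\]
\end{theorem}

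The effective size of a menu is thus its actual size multiplied by the number of accurate digits, up to a maximum of $k^2$. Polynomial precision gains a factor $\log k$ in effective size, and the full rate requires exponential precision.

\subsection{Discussion}

\paragraph{Approximate inclusion--exclusion.} Linial and Nisan \cite{linial} showed that intersections of about $\sqrt n$ events are necessary and sufficient to approximate the probability of a union of $n$ events. Kahn, Linial and Samorodnitsky \cite{kahn} studied the regime of small errors. The closest work on preferences is by Chierichetti et al.\ \cite{chierichetti}, who used approximate degree to establish the $\sqrt n$ threshold for learning a random utility model on $n$ items. Our use of polynomials comes from this literature, as does the dual construction of indistinguishable distributions \cite{bivw}. Combining \eqref{eq:orupper} with Lemma~\ref{lem:thin} gives $D_a(k,\infty)\leq C(k^{-2}\log k)^{1/d}$ for $k\geq2$ and both values of $a$. For $a=1$, Theorem~\ref{thm:ident} removes the logarithm. For $a=2$, it doubles the exponent.

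\paragraph{Other related ideas.} Approximating a convex body by projecting a $\sqrt g$-net onto it is due to Dudley \cite{dudley} and to Bronshteyn and Ivanov \cite{bronshteyn}. We use a functional version based on the proximal map \cite{moreau}. A similar doubling of exponents occurs in the quantum optimisation of smooth functions \cite{novak}, where a fixed grid is sufficient. The additional step in our setting is Lemma~\ref{lem:closure}(iii), which lets us use a grid adapted to $s$ at only a constant cost in menu size. The block constructions behind Theorem~\ref{thm:noise} are in the spirit of known trade-offs between the degree and the coefficients of a polynomial \cite{bw,servedio}.

\paragraph{Parametric families.} Suppose that the sets $\{s\geq t\}$ are known to belong to a family of VC dimension $V$. Every function of their traces on a finite set is a polynomial of degree at most $V$ in the membership indicators \cite{smolensky}. In that case, $V$-menus determine $U$ exactly. Our lower bounds describe the price of not knowing such a family in advance.

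\section{Optimisation problem}
\label{sec:opt}
We now return to the problem of maximising $U(Y)$ over the subsets of a finite feasible set $F\subset[0,1]^M$ with $|Y|\leq P$. The guarantees in \cite{emmerich,tu} assume that $U$ is given. Here, a \emph{selection rule} sees only $F$ and the values of $U$ on $k$-menus. It returns a possibly random set $\hat Y\subseteq F$ with $|\hat Y|\leq P$.

\begin{definition}[Minimax regret]
The minimax regret over the class $\mathcal U_a$ is
\[
R_a(k,P)=\sup_F\ \inf_{\textnormal{rules}}\ \sup_{U\in\mathcal U_a}\Bigl(\max_{Y\subseteq F,\,|Y|\leq P}U(Y)-\E[U(\hat Y)]\Bigr).
\]
\end{definition}

There are two obvious rules. The first ignores the decision maker and thins $F$ to $P$ vectors. The second optimises any utility in $\mathcal U_a$ that is consistent with the menus. One might hope to do better than both, because selecting a good set does not require knowing its value. The next result, proved in Appendix~\ref{app:regret}, rules this out.

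\begin{theorem}[Regret rates]
\label{thm:regret}
For $a\in\{1,2\}$ and $1\leq k<P<\infty$,
\[
c\min\{P^{-1/d},k^{-2a/d}\}\,e^{-Ck^2/P}\;\leq\;R_a(k,P)\;\leq\;C\min\{P^{-1/d},k^{-2a/d}\}\,e^{-ck^2/P}.
\]
\end{theorem}

\paragraph{Three regimes.} The theorem gives the following orders of regret. Remark~\ref{rem:feedback} applies to these as well.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
& $k\leq P^{1/4}$ & $P^{1/4}\leq k\leq P^{1/2}$ & $P^{1/2}\leq k<P$\\
\hline
Monotone & $P^{-1/d}$ & $P^{-1/d}$ & $P^{-1/d}e^{-\Theta(k^2/P)}$\\
Monotone and concave & $P^{-1/d}$ & $k^{-4/d}$ & $P^{-2/d}e^{-\Theta(k^2/P)}$\\
\hline
\end{tabular}
\end{center}
The rate $P^{-1/d}$ is achieved without asking any questions. In particular, no amount of pairwise feedback improves the worst-case rate, even under concavity.

\begin{remark}[Greedy optimisation]
Let $U'\in\mathcal U_a$ be consistent with the menus and have scalarisation functions that are non-negative on $F$. The greedy guarantee \cite{nemhauser,tu} applies to $U'$. By Theorem~\ref{thm:ident}, the set $Y_N$ obtained after $N$ greedy steps on $U'$ satisfies
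\[
U(Y_N)\geq(1-e^{-N/P})\max_{Y\subseteq F,\,|Y|\leq P}U(Y)-Ck^{-2a/d}.
\]
The error term does not grow with $N$ or $P$.
\end{remark}

\section{Summary and future work}
\label{sec:future}
We determined how accurately small menus identify an R2 utility and how well it can be optimised from them. Submodularity, the R2 structure and concavity give the exponents $1/d$, $2/d$ and $4/d$, respectively. These results concern the information contained in the menus. We have not provided an efficient elicitation procedure, nor optimised the dependence of the constants on $M$.

\subsection{Feasible menus}
For $a=1$, the tests in our proof involve only vectors of $Y$. For $a=2$, they rely on hypothetical vectors. We do not know whether the exponent $4/d$ survives when every displayed vector must be feasible.

\subsection{Precision under concavity}
Our argument for $a=2$ passes to limits and so uses exact values. The analogue of Theorem~\ref{thm:noise} for this class remains open. It would show how much of the benefit of concavity is available from a moderate number of noisy answers.

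\appendix
\section{Proof of results}
\label{app}

\subsection{Proof of Lemma~\ref{lem:thin}}
\label{app:thin}
For $y\in[0,1]^M$ we have $|\pi(y)|\leq\sqrt M/2$, so $\pi(Y)$ lies in a cube in $H$ of side $\sqrt M$. Partition it into $\lfloor N^{1/d}\rfloor^d$ equal cubes, each of diameter at most $2MN^{-1/d}$. For each occupied cube, keep a vector $y'$ with the largest mean. If $y$ projects into the same cube, then $y'-y\succeq\pi(y')-\pi(y)\succeq-2MN^{-1/d}\one$. \done

\subsection{Tools for the upper bounds}
\paragraph{Level sets.} Fix $a\in\{1,2\}$ and let $\Omega=\{(s,t):s\in\mathcal S_a,\ -2\leq t\leq s(\one)\}$. For $(s,t)\in\Omega$, define
\[
K=\{y\in[-1,1]^M:s(y)\geq t\},\qquad K^+=K+\R^M_{\geq0}.
\]
The set $K$ is compact and contains $\one$. By monotonicity,
\begin{equation}
y\in K^+\iff y\succeq-\one\ \text{ and }\ \min(y,\one)\in K,\label{eq:clip}
\end{equation}
where the minimum is coordinatewise. For $x\in H$, put
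\[
\varphi(x)=\min_{z\in K}\max_{i}\,(z^{(i)}-x^{(i)}).
\]
Then $x+v\one\in K^+$ if and only if $v\geq\varphi(x)$. The function $\varphi$ is $1$-Lipschitz. If $a=2$, then $K^+$ and $\varphi$ are convex.

Given $U\in\mathcal U_a$, fix a law for $s$ that represents it. Let $\nu$ be the product of this law with Lebesgue measure, restricted to $\Omega$. Since $|s|\leq2$ on $[-1,1]^M$, every non-empty finite $A\subset[-1,1]^M$ satisfies
\begin{equation}
\nu(K\cap A\neq\emptyset)=U(A)+2.\label{eq:hit}
\end{equation}
In particular, $\nu(\Omega)=U(\{\one\})+2$. Let $\nu'$ correspond to a second utility $U'\in\mathcal U_a$.

\paragraph{Balanced families.} A \emph{statistic} is a measurable function from $\Omega$ to a Euclidean space. We call a family of statistics \emph{$m$-balanced} if $\nu(\Omega)=\nu'(\Omega)$ and any $m$ or fewer members have the same joint distribution under $\nu$ and $\nu'$. A polynomial of degree at most $m$ in bounded members of such a family has the same integral under both measures.

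\begin{lemma}
\label{lem:values}
If $U$ and $U'$ agree on every $k$-menu in $[-1,1]^M$, then $\{\varphi(x):x\in H\}$ is $k$-balanced.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:values}.} By \eqref{eq:clip}, each event $\{\varphi(x_i)\leq v_i\}$ is either empty or of the form $\{y_i\in K\}$ for a fixed $y_i\in[-1,1]^M$. By \eqref{eq:hit}, unions of at most $k$ such events have equal measure under $\nu$ and $\nu'$. By inclusion--exclusion, so do their intersections. Hence the joint distribution functions agree. \done

\begin{lemma}
\label{lem:closure}
Let $\mathcal V$ be an $m$-balanced family.
\begin{enumerate}
\item[(i)] The Borel functions of at most $l$ members of $\mathcal V$ form a $\lfloor m/l\rfloor$-balanced family.
\item[(ii)] The pointwise limits of sequences in $\mathcal V$ form an $m$-balanced family.
\item[(iii)] Consider all finite sequences $V_1,\dots,V_n$ of real-valued members of $\mathcal V$ such that $i\mapsto V_i$ is convex at every point of $\Omega$. Their minima $\min_iV_i$ form a $\lfloor m/3\rfloor$-balanced family.
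\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:closure}.} Part (i) is immediate. Part (ii) follows from dominated convergence for bounded continuous test functions.

For part (iii), set $V_0=V_{n+1}=+\infty$. The successive differences of a convex sequence are non-decreasing. Exactly one of the events $B_i=\{V_{i-1}>V_i\leq V_{i+1}\}$ therefore occurs, and on this event the minimum equals $V_i$. Take $l\leq m/3$ such sequences $V^1,\dots,V^l$, with events $B^j_i$, and a bounded Borel function $G$. Then
\[
G\Bigl(\min_iV^1_i,\dots,\min_iV^l_i\Bigr)=\sum_{i_1,\dots,i_l}G(V^1_{i_1},\dots,V^l_{i_l})\prod_{j=1}^l\I[B^j_{i_j}].
\]
Each term of this finite sum depends on at most $3l\leq m$ members of $\mathcal V$, so its integrals under $\nu$ and $\nu'$ agree. \done

\paragraph{Tests.} Fix a finite $Y\subset[0,1]^M$ and let $\mathcal H=\{K\cap Y\neq\emptyset\}\subseteq\Omega$.

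\begin{lemma}
\label{lem:tests}
For each $g\in(0,1]$, there is a non-empty family $\mathcal T_g$ of at most $Cg^{-d/a}$ statistics with values in $\{0,1\}$, called tests, with the following properties.
\begin{enumerate}
\item[(i)] Every test vanishes outside $\mathcal H$.
\item[(ii)] If $y-g\one\in K$ for some $y\in Y$, then some test in $\mathcal T_g$ equals one.
\item[(iii)] If $U$ and $U'$ agree on every $k$-menu in $[-1,1]^M$, then the tests for all $g$, together with the indicators $\I[y\in K]$ for $y\in Y$, form a $\lfloor k/(3^dM^2)\rfloor$-balanced family.
\end{enumerate}
If $a=1$, then every test is of the form $\I[y\in K]$ with $y\in Y$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:tests}.} Note that $\I[y\in K]=\I[\varphi(\pi(y))\leq\bar y]$ for $y\in Y$. If $a=1$, apply Lemma~\ref{lem:thin} with $N=\lceil(2M/g)^d\rceil$ and take the tests $\I[y'\in K]$ for $y'\in Y'$. Properties (i) and (ii) are clear, and (iii) follows from Lemma~\ref{lem:values}.

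Now let $a=2$. For $u\in H$, let $\xi(u)$ be the minimiser and $\Phi(u)$ the minimum of
\[
x\mapsto\varphi(x)+\tfrac12|x-u|^2.
\]
We use two standard facts \cite{moreau}: the vector $u-\xi(u)$ is a subgradient of $\varphi$ at $\xi(u)$, and $\Phi$ is differentiable with $\nabla\Phi(u)=u-\xi(u)$. In particular, $|u-\xi(u)|\leq1$. Define the boundary point
\[
p(u)=\xi(u)+\varphi(\xi(u))\one\in K^+.
\]
Triangulate $H$ by the standard subdivision of a cubic grid, so that every simplex has diameter at most $\sqrt g$. At most $Cg^{-d/2}$ simplices meet the ball of radius $\sqrt M+1$ about the origin. To each of these, with vertices $u_0,\dots,u_d$, we associate the test
\[
\I\bigl[\,z\preceq y\text{ for some }z\in\operatorname{conv}\{p(u_0),\dots,p(u_d)\}\text{ and some }y\in Y\,\bigr].
\]

\emph{Property (i).} The convex hull lies in $K^+$. If the test equals one, then $y\in K^+$, and so $y\in K$ by \eqref{eq:clip}.

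\emph{Property (ii).} Suppose that $y-g\one\in K$ and put $x=\pi(y)$, so that $\varphi(x)\leq\bar y-g$. Let $\Xi:H\to H$ be the piecewise affine map that agrees with $\xi$ at the vertices. Then $|u-\Xi(u)|\leq1$ for all $u$. The continuous map $u\mapsto x+u-\Xi(u)$ sends the closed unit ball about $x$ into itself. By Brouwer's theorem, this ball contains a point $u$ with $\Xi(u)=x$.

Let $u_0,\dots,u_d$ be the vertices of a simplex containing $u$, and let $\alpha_i$ be the barycentric coordinates of $u$. Write $\xi_i=\xi(u_i)$ and $\gamma_i=u_i-\xi_i$, so that $x=\sum_i\alpha_i\xi_i$. The subgradient inequalities give
\[
\varphi(\xi_i)\leq\varphi(\xi_0)+\gamma_i\cdot(\xi_i-\xi_0),\qquad
\varphi(x)\geq\varphi(\xi_0)+\sum_i\alpha_i\,\gamma_0\cdot(\xi_i-\xi_0).
\]
Since $v\cdot w\leq|v+w|^2/4$ for all vectors $v$ and $w$, we obtain
\[
\sum_i\alpha_i\varphi(\xi_i)-\varphi(x)\leq\sum_i\alpha_i(\gamma_i-\gamma_0)\cdot(\xi_i-\xi_0)\leq\max_i\frac{|u_i-u_0|^2}{4}\leq g.
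\]
Hence $\sum_i\alpha_ip(u_i)\preceq x+\bar y\one=y$, and the test of this simplex equals one.

\emph{Property (iii).} Fix an orthonormal basis $e_1,\dots,e_d$ of $H$. Put $\Phi_0=\varphi$ and
\[
\Phi_j(u)=\min_{r\in\R}\bigl(\Phi_{j-1}(u+re_j)+r^2/2\bigr),\qquad j=1,\dots,d.
\]
Each $\Phi_j$ is convex and $1$-Lipschitz, and $\Phi_d=\Phi$. The value $\Phi_j(u)$ is the pointwise limit, as $N\to\infty$, of the minimum over $r=i/N$ with integers $|i|\leq N^2$. This is the minimum of a convex sequence whose terms are values of $\Phi_{j-1}$ plus constants. Sequences of length one are allowed in Lemma~\ref{lem:closure}(iii), so earlier statistics are retained at each step. By Lemmas~\ref{lem:values} and~\ref{lem:closure} and induction, the family $\{\Phi_j(u):0\leq j\leq d,\ u\in H\}$ is $\lfloor k/3^d\rfloor$-balanced.

Next, we have $\xi(u)=u-\nabla\Phi(u)$ and $\varphi(\xi(u))=\Phi(u)-|\nabla\Phi(u)|^2/2$. Replacing the gradient by difference quotients expresses $p(u)$ as a pointwise limit of functions of $d+1=M$ values of $\Phi$. The points $p(u)$ and the values of $\varphi$ thus form a $\lfloor k/(3^dM)\rfloor$-balanced family. Each test is a Borel function of $M$ of these points, so Lemma~\ref{lem:closure}(i) completes the proof. \done

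\begin{lemma}
\label{lem:weights}
For every $\Lambda\geq1$, there is a finite convex combination $W$ of tests such that, for every $U\in\mathcal U_a$,
\[
\int_{\mathcal H}\min\{1,(\Lambda W)^{-8}\}\,d\nu\leq C\Lambda^{-a/d}.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:weights}.} Put $b=d/a\geq1/2$, and let $J\geq0$ be the largest integer with $2^{Jb}\leq\Lambda$. Let $W_j$ be the average of the tests in $\mathcal T_{2^{-j}}$. Define $W=\sum_{j=0}^Jw_jW_j$, where the weights sum to one and are proportional to $2^{-(J-j)b/2}$. Then $w_j\geq c\,2^{-(J-j)b/2}$.

Fix $s$ and let $y$ maximise it over $Y$. The pair $(s,t)$ lies in $\mathcal H$ only if $g=s(y)-t$ lies in $[0,4]$. If $g\geq2^{-j}$ with $0\leq j\leq J$, then $y-2^{-j}\one$ lies in $[-1,1]^M$, and it belongs to $K$ by the Lipschitz property. Lemma~\ref{lem:tests} gives $W_j\geq c\,2^{-jb}$, and therefore
\[
\Lambda W\geq c\,2^{(J-j)b/2},\qquad(\Lambda W)^{-8}\leq C\,4^{-(J-j)}.
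\]
Splitting $[0,4]$ at the points $2^{-J},\dots,2^{-1},1$, we see that the integral over $g$ is at most
\[
2^{-J}+C\sum_{j=0}^J2^{-j}4^{-(J-j)}\leq C\,2^{-J}\leq C\Lambda^{-1/b}.
\]
Taking the expectation over $s$ proves the claim. \done

\paragraph{A polynomial kernel.} Let $T_r$ be the Chebyshev polynomial of degree $r\geq1$. Then $f_r(w)=(1-T_r(1-2w))/(2r^2w)$ is a polynomial of degree $r-1$. At $w=\sin^2\theta$ it equals $\sin^2(r\theta)/(r^2\sin^2\theta)$. Hence
\begin{equation}
f_r(0)=1,\qquad0\leq f_r(w)\leq\min\{1,(r^2w)^{-1}\}\quad\text{for }w\in[0,1].\label{eq:kernel}
\end{equation}

\subsection{Tools for the lower bounds}
\label{app:lower}
\paragraph{Indistinguishable bits.} By linear programming duality, if $E(n,k)>0$ then there is a function $\psi$ on $\{0,1\}^n$ that is orthogonal to all polynomials of degree at most $k$ and satisfies $\sum|\psi|=1$ and $\sum\psi\cdot\mathrm{OR}=E(n,k)$. Its doubled positive and negative parts, $\mu_1$ and $\mu_0$, are probability distributions with the same marginals on any $k$ bits. Writing $p_i=\mu_i(\mathrm{OR}=1)$, we have
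\begin{equation}
p_1-p_0=2E(n,k).\label{eq:dual}
\end{equation}

\paragraph{From graphs to scalarisation functions.} Put $\lambda=1/(500M)$. For an $11$-Lipschitz function $\chi:H\to\R$ with $|\chi(0)|\leq1$, define
\[
s[\chi](y)=\bar y-\tfrac12-\lambda\chi(44\pi(y)).
\]
Raising one coordinate of $y$ by $\epsilon$ raises $\bar y$ by $\epsilon/M$ and changes the last term by at most $484\lambda\epsilon\leq\epsilon/M$. Thus $s[\chi]$ is monotone. It also satisfies $s[\chi](y+v\one)=s[\chi](y)+v$, so it is $1$-Lipschitz in the maximum norm. Hence $s[\chi]\in\mathcal S_1$. If $\chi$ is convex, then $s[\chi]$ is concave.

For $x\in H$ with $|x|\leq11$ and $v\in[0,80]$, the vector $y(x,v)=x/44+(1/2+\lambda v)\one$ lies in $[0,1]^M$ and satisfies
\begin{equation}
s[\chi](y(x,v))=\lambda(v-\chi(x)).\label{eq:graph}
\end{equation}

\paragraph{Bumps.} Choose $c_1\in(0,1]$, depending only on $M$, such that for every $n$ the unit ball of $H$ contains $n$ points at mutual distance at least $2c_1n^{-1/d}$. Given $n$, let $x_1,\dots,x_n$ be such points, put $\rho=c_1n^{-1/d}$, and let $0<\Delta\leq\rho^a/4$. Unless stated otherwise, we take $\Delta=\rho^a/4$.

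Define $q(x)=|x|^2$ for $|x|\leq2$ and $q(x)=4|x|-4$ otherwise. Let $\beta(x)=\max(0,1-|x|^2)^2$. For $\omega\in\{0,1\}^n$, set
\[
\chi_\omega(x)=q(x)-\Delta\sum_{i=1}^n\omega_i\,\beta\Bigl(\frac{x-x_i}{\rho}\Bigr).
\]
The bumps are non-zero on disjoint open balls inside $\{|x|\leq2\}$. Since $\beta$ is $2$-Lipschitz, $\chi_\omega$ is $5$-Lipschitz. The gradient of $\beta$ is Lipschitz and its Hessian is at most $8$ times the identity almost everywhere. For $a=2$ we have $8\Delta/\rho^2\leq2$, so $\chi_\omega$ is convex. In both cases $s[\chi_\omega]\in\mathcal S_a$.

At any fixed vector, the value of $s[\chi_\omega]$ depends on at most one bit of $\omega$. Two laws for $\omega$ with the same $k$-bit marginals therefore give the same joint law of scalarised values on every $k$-menu. At the \emph{bump vectors} $b_i=y(x_i,q(x_i))$, equation \eqref{eq:graph} gives
\begin{equation}
s[\chi_\omega](b_i)=\lambda\Delta\,\omega_i.\label{eq:bump}
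\end{equation}
We write $\delta_i\in\{0,1\}^n$ for the string whose only non-zero bit is the $i$-th.

\subsection{Proof of Proposition~\ref{prop:base}}
\label{app:base}
The upper bound follows from Lemma~\ref{lem:thin} with $N=k$. For the lower bound, use the bump construction with $a=1$ and $n=2k$. Let $S_i(Y)=\max_Ys[\chi_{\delta_i}]$ and $S_0(Y)=\max_Ys[q]$, so that $S_0\leq S_i$. Let $\Sigma(Y)$ be the sum of the $k$ largest values among $S_1(Y),\dots,S_{2k}(Y)$, and define
\[
U=\frac1{2k}\sum_{i=1}^{2k}S_i,\qquad U'=\frac{\Sigma+kS_0}{2k}.
\]
For any $t_0$ below all the values under consideration,
\[
\Sigma(Y)=kt_0+\int_{t_0}^\infty\min\bigl\{k,\ \#\{i\geq1:S_i(Y)>t\}\bigr\}\,dt.
\]
The integrand is a truncated coverage function of $Y$, so $\Sigma$ is submodular. Both utilities are non-decreasing functions of $(S_0,\dots,S_{2k})$ that increase by $g$ when all arguments do. Hence both lie in $\mathcal U_0$.

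On a $k$-menu, at most $k$ of the $S_i$ exceed $S_0$, so $U=U'$. On $\{b_1,\dots,b_{2k}\}$, we have $U=\lambda\Delta$ and $U'=\lambda\Delta/2$, where $\Delta\geq ck^{-1/d}$. \done

\subsection{Proof of Theorem~\ref{thm:ident}}
\label{app:ident}
\paragraph{Upper bound.} Let $U,U'\in\mathcal U_a$ agree on $k$-menus and let $|Y|\leq P$. Put $m=\lfloor k/(3^dM^2)\rfloor$ and $r=1+\lfloor m/9\rfloor$, so that $r\geq ck$.

Suppose that $P<\infty$. Take a best approximation to $1-\mathrm{OR}$ on $P$ bits of degree at most $r-1$, and divide it by its value at the origin, which is at least $1/2$. Evaluate the result at the indicators $\I[y\in K]$ for $y\in Y$, repeating some if $|Y|<P$. This gives a statistic $Q$ that equals one outside $\mathcal H$. On $\mathcal H$, by \eqref{eq:orupper},
\[
|Q|\leq2E(P,r-1)\leq Ce^{-ck^2/P}.
\]
If $P=\infty$, take $Q=1$.

Let $W$ be given by Lemma~\ref{lem:weights} with $\Lambda=r^2$, and set $Z=Q\,f_r(W)^8$. This is a polynomial of degree at most $9(r-1)\leq m$ in the tests and the indicators. Hence $\int Z\,d\nu=\int Z\,d\nu'$ by Lemma~\ref{lem:tests}(iii). Outside $\mathcal H$, we have $W=0$ and $Z=1$. Since $\nu(\Omega)=\nu'(\Omega)$, equation \eqref{eq:hit} gives
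\[
U(Y)-U'(Y)=\nu(\mathcal H)-\nu'(\mathcal H)=\int_{\mathcal H}Z\,d\nu-\int_{\mathcal H}Z\,d\nu'.
\]
By \eqref{eq:kernel} and Lemma~\ref{lem:weights}, each integral has absolute value at most $Cr^{-2a/d}e^{-ck^2/P}$. This proves the upper bound.

\paragraph{Lower bound for $k\leq c_0P/3$.} Choose
\begin{equation}
n=\min\bigl\{\lceil1/c_0\rceil k^2,\ \lfloor P/2\rfloor\bigr\}.\label{eq:n}
\end{equation}
Then $k\leq c_0n$ and $k^2/n\leq1+3k^2/P$. By \eqref{eq:orlower},
\begin{equation}
E(n,k)\geq ce^{-Ck^2/P},\qquad\rho^a\geq ck^{-2a/d}.\label{eq:sizes}
\end{equation}
Let $U$ and $U'$ be generated by $s[\chi_\omega]$ with $\omega\sim\mu_1$ and $\omega\sim\mu_0$, respectively. They agree on $k$-menus. By \eqref{eq:dual} and \eqref{eq:bump}, they differ by $2\lambda\Delta E(n,k)$ on $\{b_1,\dots,b_n\}$, which gives the bound.

\paragraph{Lower bound for $c_0P/3<k<P$.} Take $n=P+1$ and let $U_\pm$ be generated by $s[\chi_\omega]$, where $\omega$ has probability
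\[
2^{-n}\bigl(1\pm(-1)^{\omega_1+\dots+\omega_P}\bigr).
\]
Any $P-1$ bits are uniform under both laws, so $U_+$ and $U_-$ agree on $k$-menus. For a non-empty index set $I$ with $|I|\leq P$,
\begin{equation}
U_\pm(\{b_i:i\in I\})=\lambda\Delta\bigl(1-2^{-|I|}\mp2^{-P}\,\I[I=\{1,\dots,P\}]\bigr).\label{eq:parity}
\end{equation}
Thus $D_a(k,P)\geq\lambda\Delta2^{-P}$. In this range $P\leq Ck^2/P\leq Ck^2$, so
\begin{equation}
\lambda\Delta2^{-P}\geq ck^{-2a/d}e^{-Ck^2/P}.\label{eq:paritysize}
\end{equation}
\done

\subsection{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}
Throughout this proof, $a=1$ and $m=\min\{k,\log(1/\eta)\}\geq1$.

\paragraph{Upper bound.} Let $r=\lceil c_2m\rceil$, where the absolute constant $c_2\in(0,1/16]$ is chosen below. Then $8r-7\leq k$, so $L=\lfloor k/(8r-7)\rfloor$ is at least one and $\Lambda=r^2L\geq ckm$. Take $W$ from Lemma~\ref{lem:weights} and define
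\[
X=(1-W)^L,\qquad Z=X\,f_r(1-X)^8.
\]
Outside $\mathcal H$ we have $Z=1$. Since $X\leq e^{-LW}$ and $1-X\geq LW/(1+LW)$, equation \eqref{eq:kernel} gives $0\leq Z\leq C\min\{1,(\Lambda W)^{-8}\}$. By \eqref{eq:hit} and Lemma~\ref{lem:weights},
\begin{equation}
\Bigl|U(Y)+2-\int(1-Z)\,d\nu\Bigr|\leq C(km)^{-1/d},\label{eq:noisy}
\end{equation}
and the same holds for $U'$.

As $a=1$, the statistic $W$ is the probability that a vector drawn from a fixed distribution on $Y$ lies in $K$. Let $A_j$ consist of $j$ independent draws. For $1\leq j\leq k$,
\[
\int\bigl(1-(1-W)^j\bigr)\,d\nu=\E[U(A_j)]+2,
\]
and this changes by at most $\eta$ when $U$ is replaced by $U'$.

Write $Z=\sum_{i=1}^{8r-7}z_iX^i$. The coefficients sum to one, so $1-Z=\sum_iz_i(1-(1-W)^{iL})$, where $iL\leq k$. The polynomial is bounded by one on $[0,1]$. Bernstein's growth inequality and Cauchy's estimates therefore give $\sum_i|z_i|\leq C_2^r$ for an absolute constant $C_2>1$. Choose $c_2$ such that $C_2^{c_2}\leq e^{1/2}$. The integrals of $1-Z$ under $\nu$ and $\nu'$ then differ by at most
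\[
C_2^r\eta\leq C_2\sqrt\eta\leq C_2k^{-2}\leq C_2(km)^{-1/d}.
\]
Together with \eqref{eq:noisy}, this proves the upper bound.

\paragraph{Lower bound.} If $m=k$, use Theorem~\ref{thm:ident}. Otherwise, put
\[
l=\lceil\log(1/\eta)\rceil\leq k,\qquad n'=\lceil1/c_0\rceil l^2,\qquad L=\lceil e^2k/l\rceil.
\]
Use $n=n'L\leq Ckm$ bumps, divided into $n'$ blocks of size $L$. Select one bump uniformly and independently from each block. Independently, draw one bit per block from the law $\mu_1$ or $\mu_0$ with parameters $(n',l)$. Switch on a bump if it is selected and the bit of its block is one. This defines two utilities.

The values on a $k$-menu involve at most $k$ bumps. The number of these that are selected is a sum of independent indicators with total mean at most $k/L\leq l/e^2$. It exceeds $l$ with probability at most $(l/e^2)^l/l!\leq e^{-l}\leq\eta$. Given a selection for which it does not exceed $l$, the two expected maxima are equal. Given any other selection, they differ by at most $\lambda\Delta\leq1$. The utilities therefore differ by at most $\eta$ on $k$-menus. On the set of all bump vectors, they differ by $2\lambda\Delta E(n',l)\geq c(km)^{-1/d}$. \done

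\subsection{Proof of Theorem~\ref{thm:regret}}
\label{app:regret}
\paragraph{Upper bound.} By Lemma~\ref{lem:thin}, thinning $F$ to $P$ vectors has regret at most $2MP^{-1/d}$. Optimising a consistent utility has regret at most $2D_a(k,P)$. If $k^2\geq P$, then $k^{-2a/d}\leq P^{-1/d}$ and the second rule gives the claim. If $k^2<P$, then the exponential factor is bounded below and we use the better of the two rules.

For the lower bound, suppose that $U$ and $U'$ agree on $k$-menus. A rule returns the same distribution over sets for both, so
\begin{equation}
2R_a(k,P)\geq\max U+\max U'-\max(U+U'),\label{eq:twopoint}
\end{equation}
where the maxima are over subsets of $F$ with at most $P$ vectors.

\paragraph{Lower bound for $c_0P/3<k<P$.} Take $F=\{b_1,\dots,b_{P+1}\}$ and the utilities in \eqref{eq:parity}. In units of $\lambda\Delta$, we have $\max U_-=1$, $\max U_+=1-2^{-P}$ and $\max(U_++U_-)=2(1-2^{-P})$. The right-hand side of \eqref{eq:twopoint} equals $\lambda\Delta2^{-P}$, and \eqref{eq:paritysize} gives the claim.

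\paragraph{Lower bound for $k\leq c_0P/3$.} Here a rule can afford to select every bump vector. We therefore add further vectors whose value depends on whether any bump is switched on.

Take $n$ as in \eqref{eq:n}, and put $T=P-n\geq n$ and $\Delta=\min\{\rho^a/4,\ c_1P^{-1/d}\}$. Fix a unit vector $e_1\in H$. Choose points $z_1,\dots,z_{2T}$ in the unit ball about $10e_1$ at mutual distance at least $\Delta$. Let $\ell(x)=10(x\cdot e_1-3)$, and define the \emph{corner vectors} $v_j=y(z_j,\ell(z_j))$. The feasible set $F$ consists of the $n$ bump vectors and the $2T$ corner vectors. Define
\[
\chi^{i}=\max\{\chi_{\delta_i},\ell\},\qquad
\chi^{j,\omega}(x)=\max\{\chi_\omega(x),\ \ell(x)+|x-z_j|-\Delta\}.
\]
These functions are $11$-Lipschitz, and they are convex if $a=2$. On the unit ball about the origin, the first entry of each maximum is at least $-1/4$ and the second is at most $-8$. On the unit ball about $10e_1$, the first entry is at most $40$ and the second is at least $59$. The associated scalarisation functions thus lie in $\mathcal S_a$. By \eqref{eq:graph}, they take the following values, in units of $\lambda\Delta$.
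\begin{itemize}
\item The function $s[\chi^i]$ equals $1$ at $b_i$ and $0$ elsewhere on $F$.
\item The function $s[\chi^{j,\omega}]$ equals $\omega_i$ at $b_i$, equals $1$ at $v_j$, and is at most $0$ at the other corner vectors.
\end{itemize}

We define $U$ by the following mixture. With probability $1/2$, use $s[\chi^i]$ with $i$ uniform. Otherwise, use $s[\chi^{j,\omega}]$ with $j$ uniform, where $\omega\sim\mu_0$ if $j\leq T$ and $\omega\sim\mu_1$ if $j>T$. We define $U'$ by exchanging $\mu_0$ and $\mu_1$. For fixed $j$, each value of $\chi^{j,\omega}$ depends on at most one bit, so $U$ and $U'$ agree on $k$-menus.

Selecting all bump vectors and the $T$ corner vectors associated with $\mu_0$ shows that, in units of $\lambda\Delta$,
\[
\max U\geq\frac12+\frac{1+p_1}4,\qquad\max U'\geq\frac12+\frac{1+p_1}4.
\]
Now let $Y\subseteq F$ have at most $P$ vectors and omit exactly $r$ bump vectors, where $0\leq r\leq n\leq T$. It contains at most $T+r$ corner vectors. An index $j$ contributes $2/(4T)$ to $U(Y)+U'(Y)$ if $v_j\in Y$, and at most $(p_0+p_1)/(4T)$ otherwise. Since $p_0+p_1\leq2$,
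\[
U(Y)+U'(Y)\leq1-\frac rn+\frac{2(T+r)+(T-r)(p_0+p_1)}{4T}\leq\frac32+\frac{p_0+p_1}4,
\]
where the last step uses $r/(2T)\leq r/n$. Restoring the units and applying \eqref{eq:twopoint} and \eqref{eq:dual}, we obtain
\[
R_a(k,P)\geq\frac{\lambda\Delta(p_1-p_0)}8=\frac{\lambda\Delta E(n,k)}4.
\]
By \eqref{eq:sizes} and the choice of $\Delta$, this is at least $c\min\{P^{-1/d},k^{-2a/d}\}e^{-Ck^2/P}$. \done

\end{document}
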